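# Gradient statistic: when is no Bartlett-type correction needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null distribution of the gradient statistic depends on the parametrization. We determine how much of its Bartlett-type correction a change of parameters can remove. For one given hypothesis, the statistic can always be made Bartlett correctable, and what remains is the Bartlett factor of the likelihood ratio statistic. We then characterise the models in which no correction is needed for any linear hypothesis. The expected third and fourth log-likelihood derivatives must vanish, and the inverse information must be a constant matrix times an affine function, with a single exception that exists only in dimension two. Among exponential families only the normal and the multivariate inverse Gaussian qualify, and for these the statistic is exactly chi-square.

*Key-words:* Bartlett correction; Fisher information; Gradient statistic; Inverse Gaussian distribution; Reparametrization.

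## 1 Introduction

The gradient test of Terrell (2002) competes with the likelihood ratio, Wald and score tests in large samples, and it requires no information matrix. Consider $n$ independent observations from a density $f(\cdot;\theta)$, with $\theta$ in an open connected set $\Theta\subset\mathbb R^p$. Write $\ell$ for the average log-likelihood and $U$ for its gradient. Let the null hypothesis impose $q$ restrictions, and let $\hat\theta$ and $\tilde\theta$ be the unrestricted and restricted maximum likelihood estimators. The gradient and likelihood ratio statistics are

$$S=nU(\tilde\theta)^\top(\hat\theta-\tilde\theta),\qquad w=2n\{\ell(\hat\theta)-\ell(\tilde\theta)\}.$$

Vargas, Ferrari and Lemonte (2013), hereafter VFL, expanded the null distribution of $S$ to order $n^{-1}$. The expansion has three coefficients $A_1,A_2,A_3$, and it yields a Bartlett-type correction in the sense of Cordeiro and Ferrari (1991). The same authors later specialised it to generalised linear models (Vargas et al., 2014).

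These coefficients depend on the parametrization. In the examples of VFL, the exponential distribution has $(A_1,A_2,A_3)=(0,18,20)$ when indexed by its mean, and $(12,15,5)$ when indexed by its rate. This suggests a question: can the parameters be chosen so that the correction disappears?

Crudu and Osorio (2020) and Gárate et al. (2026) studied the lack of invariance of a generalisation of $S$, and the latter propose higher-order expansions as a topic for further work. For the Wald statistic, Phillips and Park (1988) used such expansions to compare formulations of a hypothesis, and Larsen and Jupp (2003) constructed invariant versions. Parametrizations that annihilate the expected third derivative of $\ell$ go back to Anscombe (1964) and Sprott (1973); see also Hougaard (1982) and Kass (1984). We know of no previous description of the models in which all three coefficients can be annihilated.

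We answer the question for a single hypothesis, and then for a parametrization that has to serve all linear hypotheses. The second problem leads to an overdetermined system of differential equations for the information matrix, which we solve completely.

Section 2 states the main results. Sections 3 and 4 treat models with one and two parameters, and Section 5 contains final remarks. The longer proofs are in the two appendices.

## 2 The main result

Let $D_j=\partial/\partial\theta_j$. For a single observation, put $U_j=D_j\log f$, $U_{jr}=D_jD_r\log f$, and so on, with $\kappa_{jrs}=E(U_{jrs})$ and $\kappa_{jrsu}=E(U_{jrsu})$. The information matrix $K(\theta)$ is positive definite. Repeated indices are summed. We assume that $\log f$ and the cumulants of its derivatives are smooth in $\theta$. We also assume the regularity conditions under which the expansions below and the shrinkage argument hold (Bickel and Ghosh, 1990; Mukerjee and Reid, 2000).

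A *linear hypothesis* states that $\theta$ belongs to an affine subspace $V$ of codimension $q$, where $1\le q\le p$. Affine changes of $\theta$ leave $S$ unchanged, so any such hypothesis can be written as $\theta_1=\theta_{10}$, with $\theta=(\theta_1,\theta_2)$ and $\dim\theta_1=q$. Put

$$A=((a^{jr}))=\begin{bmatrix}0&0\\0&K_{22}^{-1}\end{bmatrix},\qquad M=((m^{jr}))=K^{-1}-A.$$

We use three results from Theorem 1 and Appendix 1 of VFL. First, with $\xi={\rm i}t$, $y=(1-2\xi)^{-1}$ and $d=y-1$,

$$E(e^{\xi S})=y^{q/2}\Big\{1+\frac{A_1d+A_2d^2+A_3d^3}{24n}\Big\}+o(n^{-1}).\tag{1}$$

Second, their formula for $A_3$ can be written as

$$12A_3=E\{(\kappa_{jrs}Z^jZ^rZ^s)^2\},\qquad Z\sim N_p(0,M).\tag{2}$$

Third, if all $\kappa_{jrs}$ vanish identically, then

$$A_1=12D_jD_rm^{jr}+6\kappa_{jrsu}m^{jr}a^{su},\qquad A_2=-3\kappa_{jrsu}m^{jr}m^{su}.\tag{3}$$

For the likelihood ratio statistic, Lawley (1956) showed that

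$$E(e^{\xi w})=y^{q/2}\Big(1+\frac{Bd}{2n}\Big)+o(n^{-1}),\tag{4}$$

where $B$ does not depend on the parametrization.

We call $S$ *Bartlett correctable* if $A_2=A_3=0$ throughout the null set. A scale factor then makes it $\chi^2_q$ with error $o(n^{-1})$. We call $S$ *correction-free* if $A_1=0$ there as well.

**Theorem 1.** *Fix a hypothesis $\theta_1=\theta_{10}$.*

*(i) In every parametrization, $A_1-A_2+A_3=12B$.*

*(ii) There is a reparametrization, defined in a neighbourhood of the null set, for which $A_2=A_3=0$ and $A_1=12B$ throughout that set.*

*Hence $S$ can be made correction-free for this hypothesis if and only if $B=0$ on the null set.*

The proofs of Theorems 1–3 are given in Appendix 1. The reparametrization in (ii) is tailored to $\theta_{10}$. To invert the test, or to test several contrasts, one parametrization must work for many hypotheses. The following theorem, our main result, says when this happens.

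**Theorem 2.** *(i) $S$ is Bartlett correctable for all linear hypotheses if and only if*

$$\kappa_{jrs}\equiv0\quad\text{and}\quad\kappa_{jrsu}\equiv0\quad\text{for all } j,r,s,u.\tag{5}$$

*Correctability for all linear hypotheses with $q=1$ already implies (5).*

*(ii) $S$ is correction-free for all linear hypotheses if and only if (5) holds and, after an affine change of $\theta$, either*

$$K(\theta)=\frac{I_p}{1+c^\top\theta}\quad\text{for a constant vector } c,\tag{6}$$

*or $p=2$ and*

$$K(\theta)=\begin{bmatrix}1+\theta_2^2&-\theta_1\theta_2\\-\theta_1\theta_2&\theta_1^2\end{bmatrix}.\tag{7}$$

Form (6) arises in the following model, denoted by $\mathcal B_c$. Let $X(t)=\theta t+W(t)$, where $W$ is a standard Brownian motion in $\mathbb R^p$ and $1+c^\top\theta>0$. One observation is $X(T)$, where

$$T=\inf\{t:\ t+c^\top X(t)=1\}.$$

The log-likelihood is $\theta^\top X(T)-T|\theta|^2/2$, and $E(T)=1/(1+c^\top\theta)$. Thus (5) and (6) hold. For $c=0$ this is the normal model with known covariance. For $c\ne0$ it is the multivariate inverse Gaussian model (Hassairi, 1992; Minami, 2003).

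Now consider a $p$-dimensional exponential family

$$f(x;\theta)=\exp\{\alpha(\theta)^\top g(x)-k(\alpha(\theta))\}f_0(x).$$

Here $g(x)$ has a nonsingular covariance matrix, and $\alpha$ is a diffeomorphism onto an open set of natural parameters.

**Theorem 3.** *In such a family, $S$ is Bartlett correctable for all linear hypotheses if and only if $\log f$ is a polynomial of degree two in $\theta$. Moreover, the following are equivalent.*

*(a) $S$ is Bartlett correctable for all linear hypotheses with $q=1$, and at each $\theta$ the value of $A_1$ is the same for all such hypotheses that hold at $\theta$.*

*(b) $S$ is correction-free for all linear hypotheses.*

*(c) After an affine change of $\theta$ and reduction by sufficiency, the model is $\mathcal B_c$, for some $c$, restricted to $\Theta$.*

*In that case $S$ is exactly $\chi^2_q$, for every $n$ and every linear hypothesis.*

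In the last statement, $\hat\theta$ and $\tilde\theta$ maximise the quadratic $\ell$ over $\mathbb R^p$ and over $V$. They are the maximum likelihood estimators whenever they lie in $\Theta$, which fails with exponentially small probability.

**Corollary 1.** *No parametrization gives $A_2=A_3=0$ for all linear hypotheses in any of the following families: Poisson, multinomial, gamma with known shape, normal with unknown variance or covariance matrix, and inverse Gaussian with both parameters unknown.*

*Proof.* Suppose that $\log f$ is quadratic. The convex conjugate $k^*(\mu)$ is then the maximum of a quadratic in $\theta$ whose coefficients are affine in $\mu$. Hence $k^*$ is rational on an open set. In each listed family, $k^*$ is an explicit function with a logarithmic term and is not rational. ∎

## 3 The one-parameter case

Let the parameter be a scalar $\phi$. By the chain rule, the expected third derivative vanishes in a new parameter $\psi$ if and only if $\psi''/\psi'=-\kappa_{\phi\phi\phi}/(3K)$. This determines $\psi$ up to an affine map (Hougaard, 1982), so $\psi$ is the only candidate.

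Whether it succeeds can be decided from invariants of the model. Let $\rho_3$ and $\rho_4$ be the standardised third and fourth cumulants of the score, and let $\gamma$ be the statistical curvature of Efron (1975).

**Corollary 2.** *Some parametrization makes $S$ Bartlett correctable for all null values if and only if*

$$18B\equiv9\gamma^2+5\rho_3^2-3\rho_4.$$

*Some parametrization makes it correction-free if and only if both sides vanish identically.*

*Proof.* Work with $\psi$, scaled so that $K=1$ at the point considered. Let $\kappa_4$ be the expected fourth derivative of $\log f$. Let $\kappa_{2,1}$ be the joint cumulant of the second and first derivatives, and so on. Since $\kappa_3\equiv0$, the Bartlett identities give

$$\kappa_{2,1}=-K',\qquad\rho_3=3K',\qquad\kappa_{3,1}=-\kappa_4,\qquad\kappa_{2,1,1}+\kappa_{2,2}=\kappa_4-K'',$$

$$\kappa_4+4\kappa_{3,1}+3\kappa_{2,2}+6\kappa_{2,1,1}+\rho_4=0.$$

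Hence $3\kappa_4=3\kappa_{2,2}+6K''-\rho_4$. By definition, $\kappa_{2,2}=\gamma^2+K'^2$. By (3) and Theorem 1, $B=2K'^2-K''+\kappa_4/4$. Substitution yields

$$\tfrac92\kappa_4=9\gamma^2+5\rho_3^2-3\rho_4-18B.$$

Finally, $A_3=0$, $A_2=-3\kappa_4$ and $A_1=12B+A_2$. ∎

**Example 1.** (Exponential distribution) Here $B=1/6$, and both triples quoted in Section 1 satisfy $A_1-A_2+A_3=2$. To test that the mean $\phi$ equals $\phi_0$, put $t=\phi/\phi_0-1$ and use the parameter $t-2t^2/3+t^3/2$. Then

$$S=n\big(\hat t^{\,2}-2\hat t^{\,3}/3+\hat t^{\,4}/2\big)=w+o_p(n^{-1}),$$

and the coefficients are $(2,0,0)$. No parametrization achieves this for all $\phi_0$, since the only candidate, $\phi^{-1/3}$, gives $(8/3,2/3,0)$.

**Example 2.** (One-parameter exponential family) When $p=1$, condition (a) of Theorem 3 is simply Bartlett correctability. It therefore holds only for the normal mean and for the reciprocal mean of the inverse Gaussian distribution, and in both cases $S$ is exactly $\chi^2_1$. For the inverse Gaussian with mean $\mu$ and known shape $\phi$, VFL obtain $A_1=0$ and $A_2=A_3=45\mu/\phi$. This correction is due entirely to the use of $\mu$ in place of $1/\mu$.

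**Example 3.** (Generalised linear models) Let the dispersion be known and the covariates random. Up to affine changes, only two models are Bartlett correctable for all linear hypotheses and all covariate distributions. They are the normal with identity link and the inverse Gaussian with reciprocal link. Necessity follows from Example 2 with a constant covariate. Sufficiency holds because both log-likelihoods are quadratic.

## 4 Models with two parameters

By Theorem 3, the matrix (7) never occurs together with (5) in an exponential family. It does occur in other models. Indeed, condition (5) places no local restriction on $K$, in any dimension.

**Theorem 4.** *Let $K$ be smooth and positive definite near the closure of a bounded open set $\Theta\subset\mathbb R^p$, and let $s$ be a positive integer. There is a model with information $K$ on $\Theta$ whose log-density is quadratic in $\theta$. Its derivatives $(U_j,U_{jr})_{j\le r}$ have a joint density and finite moments of order $s$.*

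The construction is given in Appendix 2. Take $s$ large, $K$ as in (7), and $\Theta$ a disc whose closure lies in $\{\theta_1>0\}$. This gives a regular model that is correction-free for all linear hypotheses and is not of the form (6).

Theorem 2 also gives an obstruction that can be checked in any parametrization.

**Corollary 3.** *Suppose that some parametrization of a two-parameter model is correction-free for all linear hypotheses. Then the Gaussian curvature of the information metric is either identically zero, or negative and nonconstant on every open set.*

*Proof.* The curvature of (6) is $-|c|^2/\{2(1+c^\top\theta)\}$. With $u=\theta_2/\theta_1$, the metric (7) is $d\theta_1^2+\theta_1^4\,du^2$, whose curvature is $-2/\theta_1^2$. ∎

**Example 4.** (Location–scale families) The information matrix is a constant matrix divided by the squared scale, so the curvature is a negative constant. Hence no parametrization of a regular location–scale family is correction-free for all linear hypotheses, whatever the error density. This covers the Cauchy, logistic and extreme value models.

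## 5 Discussion

Theorem 1 gives a meaning to one combination of the coefficients of VFL. The constant term $(A_1-A_2+A_3)/(12nq)$ of their correction polynomial is the Bartlett term $B/(nq)$ of the likelihood ratio statistic. The other two terms reflect the way the hypothesis is written. Theorems 2 and 3 show that the whole correction can be avoided for all linear hypotheses only in very special models.

Our conditions concern the term of order $n^{-1}$, and exactness has been proved only for $\mathcal B_c$. We do not know whether a model with information (7) can have exactly chi-square gradient statistics. Nor have we classified the general models that are correction-free only for simple hypotheses, or only for hypotheses with $q=1$.

## Appendix 1

### Proof of Theorem 1

*Part (i).* We follow the Bayesian route of VFL, but apply it to the difference between $S$ and $w$. Put $z=n^{1/2}(\theta_1-\hat\theta_1)$. Let $-\Lambda$ be the Hessian of the profile log-likelihood at $\hat\theta_1$, and let $L_3(z)$ and $L_4(z)$ be its third and fourth derivative forms there. The gradient of the profile log-likelihood at $\theta_{10}$ is the first block of $U(\tilde\theta)$. Taylor expansion therefore gives

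$$w=z^\top\Lambda z-\frac{L_3}{3\sqrt n}+O_p(n^{-1}),\qquad S-w=-\frac{L_3}{6\sqrt n}-\frac{L_4}{12n}+o_p(n^{-1}).$$

The posterior density of $z$ is the $N_q(0,\Lambda^{-1})$ density multiplied by $1+n^{-1/2}(L_3/6+\Gamma^\top z)+O_p(n^{-1})$, where $\Gamma$ does not depend on $z$ (VFL, Appendix 1). Its product with $e^{\xi w}$ is $y^{q/2}$ times the $N_q(0,y\Lambda^{-1})$ density times

$$1+n^{-1/2}\{L_3/(6y)+\Gamma^\top z\}+O_p(n^{-1}).$$

Multiply this by $\xi(S-w)+\xi^2(S-w)^2/2$ and integrate. Odd terms vanish, and $\xi=d/(2y)$. The posterior mean of $e^{\xi S}-e^{\xi w}$ is thus

$$\frac{y^{q/2}}{24n}\,d(1+d)\Big\{-\big\langle L_4+2L_3\Gamma^\top z+\tfrac13L_3^2\big\rangle+\tfrac{d}{12}\langle L_3^2\rangle\Big\}+o_p(n^{-1}),$$

where $\langle\cdot\rangle$ denotes expectation under $N_q(0,\Lambda^{-1})$.

The remaining steps of the shrinkage argument average over the data and the prior, and then shrink the prior. They act linearly on the two bracketed coefficients, which are free of $\xi$. By (1) and (4), there are therefore constants $C_0,C_1$ such that

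$$A_1d+A_2d^2+A_3d^3=12Bd+d(1+d)(C_0+C_1d).$$

This is an identity of polynomials. Setting $d=-1$ proves (i).

*Part (ii).* Evaluate all cumulants at $(\theta_{10},\theta_2)$. Put

$$H=K_{11}-K_{12}K_{22}^{-1}K_{21},\qquad\tau=\begin{bmatrix}I_q\\-K_{22}^{-1}K_{21}\end{bmatrix}.$$

Then $M=\tau H^{-1}\tau^\top$ and $\tau^\top K=[H\ \ 0]$. For $v\in\mathbb R^q$, let $C(v)=\kappa_{jrs}u^ju^ru^s$ with $u=\tau v$. By (2), $A_3=0$ if $C\equiv0$.

Put $t=\theta_1-\theta_{10}$, and replace $\theta_1$ by

$$\psi=t-G(t),\qquad G(t)=H^{-1}\nabla C(t)/18.$$

On the null set the Jacobian is the identity. The second derivative of the inverse map in the direction $\tau v$ is $(2G(v),0)$. By the chain rule and Euler's identity, the new cubic form is $C(v)-6v^\top HG(v)=0$. Denote the resulting statistic by $S^*$, and its coefficients by $A_1^*$, $A_2^*$ and $A_3^*=0$.

Next replace $\psi$ by $\psi\{1-h(\theta_2)\psi^\top H\psi\}$. The Jacobian on the null set is again the identity. The new statistic is

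$$S^*\{1-h(\hat\theta_2)\hat\psi^\top H(\hat\theta_2)\hat\psi\}=S^*-hS^{*2}/n+o_p(n^{-1}).$$

To order $n^{-1}$, this adds $-hq(q+2)y^{q/2}d(1+d)/(2n)$ to (1). Hence $A_1$ and $A_2$ both decrease by $12q(q+2)h$, and $A_3$ is unchanged. Take $h=A_2^*/\{12q(q+2)\}$ and apply (i). ∎

### Proof of Theorem 2

We repeatedly use the following fact. A positive definite quadratic form in at least two variables is an irreducible real polynomial, so it divides a product only if it divides a factor.

For the hypothesis $a^\top\theta=\text{constant}$, we have

$$M=uu^\top/\sigma,\qquad u=K^{-1}a,\qquad\sigma=a^\top u.\tag{8}$$

The vector $u$ can have any direction. By (2), $A_3=0$ for all these hypotheses if and only if $\kappa_{jrs}\equiv0$. By (3), $A_2=0$ for all of them if and only if $\kappa_{jrsu}\equiv0$ as well. Conversely, (5) gives $A_2=A_3=0$ for every $q$. This proves (i).

Assume (5). For an affine subspace $V$, let $K_V$ be the information of the submodel on $V$. In any affine coordinates on $V$, define

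$$e_V=D_jD_r(K_V^{-1})^{jr},$$

with $e_V=0$ when $V$ is a point. By (3), $A_1=12(e_{\mathbb R^p}-e_V)$. The case of a point shows that $S$ is correction-free for all linear hypotheses if and only if

$$e_V\equiv0\quad\text{for every affine subspace } V.\tag{9}$$

We solve (9) on a ball in $\Theta$, centred at $0$ and with $K(0)=I$. The solutions found are rational functions, so they extend to $\Theta$ by connectedness. For $p=1$, (9) says that $1/K$ is affine, which is (6). Let $p\ge2$, and write $Q_\theta(v)=v^\top K(\theta)v$.

**Step 1: lines.** For lines, (9) says that $1/Q_{\theta+tv}(v)$ is affine in $t$. With primes denoting $t$-derivatives at zero, $2Q'^2=QQ''$ as polynomials in $v$. Hence $Q$ divides $Q'$, and there is a vector $\omega_\theta$, smooth in $\theta$, such that

$$Q'_\theta(v)=-(\omega_\theta^\top v)\,Q_\theta(v).\tag{10}$$

For $x,y$ in the ball, put $R(x,y)=1+\omega_x^\top(y-x)$. Then

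$$Q_x(y-x)=R(x,y)\,Q_y(y-x),\qquad R(x,y)R(y,x)=1.$$

Let $L(y)=R(0,y)=1+c^\top y$. Since $R(y,\cdot)$ is affine, $2R(y,x/2)=R(y,0)+R(y,x)$. Equivalently,

$$2L(y)R(x,y)=R(x/2,y)\{L(y)+R(x,y)\}.$$

For fixed $x$, this is an identity of polynomials in $y$. If $L+R(x,\cdot)$ is nonconstant, it divides $L$ or $R(x,\cdot)$. If it is constant, comparison of degrees shows that both summands are constant. In either case $R(x,\cdot)$ is proportional to $L$. Since $R(x,x)=1$, we get $R(x,y)=L(y)/L(x)$.

Define $P(\theta)=L(\theta)K(\theta)$ and $P_\theta(v)=v^\top P(\theta)v$. We have shown that

$$P_x(y-x)=P_y(y-x).\tag{11}$$

Thus $P$ is a Killing tensor of affine space, also called a Monge metric. The parallelogram law and (11) give

$$2P_\theta(x)=P_x(\theta-x)+P_{-x}(\theta+x)-2P_0(\theta).$$

So the entries of $P$ are polynomials of degree at most two. By (11), $P_{\theta+tv}(v)$ does not depend on $t$, and the same holds for each part that is homogeneous in $\theta$.

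**Step 2: planes.** Take a plane $V$ through $0$, with orthonormal coordinates, and put $\delta=\theta_1v_2-\theta_2v_1$. On $V$, the part of $P_\theta(v)$ of degree $i$ in $\theta$ is constant along $v$. It therefore equals $g_i(v)\delta^i$. Both $g_iv_1^i$ and $g_iv_2^i$ are quadratic forms, so $g_i$ is a form of degree $2-i$. After a rotation,

$$P_\theta(v)=|v|^2+2\beta v_2\delta+\nu\delta^2$$

for constants $\beta$ and $\nu$. The matrix of this form and its determinant are

$$P_V=\begin{bmatrix}1+\nu\theta_2^2&-\theta_2(\beta+\nu\theta_1)\\-\theta_2(\beta+\nu\theta_1)&1+2\beta\theta_1+\nu\theta_1^2\end{bmatrix},\qquad\Delta=(1+\beta\theta_1)^2+\eta(\theta_1^2+\theta_2^2),$$

where $\eta=\nu-\beta^2$. Put $F=(\beta+\nu\theta_1,\ \nu\theta_2)^\top$. Direct calculation gives

$$\operatorname{div}(\operatorname{adj}P_V)=3F,\qquad(\operatorname{adj}P_V)\nabla\Delta=2\Delta F,\qquad F^\top\nabla\Delta=2(\nu\Delta-\eta).$$

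Hence $\operatorname{div}P_V^{-1}=F/\Delta$ and $\operatorname{div}(F/\Delta)=2\eta/\Delta^2$. Let $c_V$ be the projection of $c$ on $V$. Since $K_V^{-1}=LP_V^{-1}$,

$$e_V=2(\eta L+\Delta\,c_V^\top F)/\Delta^2.$$

If $\eta\ne0$, then $\Delta$ has degree two and cannot divide $L$, so $e_V\not\equiv0$. Therefore $\eta=0$ and $c_V^\top F\equiv0$. The latter forces $\beta=0$ or $c_V=0$. Let $b_V\in V$ have coordinates $(\beta,0)$. We conclude that

$$P_\theta(v)=\big|(1+b_V^\top\theta)v-(b_V^\top v)\theta\big|^2\quad(\theta,v\in V),\qquad\text{with }b_V=0\text{ or }c_V=0.\tag{12}$$

**Step 3: comparing planes.** We show that the $b_V$ are the projections of a single vector $b$. Only $p\ge3$ needs proof. Fix a unit vector $u$. For nonzero $v\perp u$, let $V$ be the span of $u$ and $v$. By (12),

$$P_{tu}(v)-\{u^\top P(tu)v\}^2=(1+t\,b_V^\top u)^2|v|^2.$$

The left side is a quadratic form in $v\in u^\perp$. Comparing coefficients of $t$ and $t^2$, both $\varphi(v)=(b_V^\top u)|v|^2$ and $\varphi(v)^2/|v|^2$ are quadratic forms. As $\dim u^\perp\ge2$, the form $|v|^2$ divides $\varphi$. So $b_V^\top u$ is the same for all planes containing $u$.

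The function of $u$ defined in this way is linear on every plane, hence linear. Write it as $b^\top u$. Then (12) holds for all $\theta$ and $v$, with $b$ in place of $b_V$. Also $b=0$ or $c=0$, since otherwise both would have nonzero projections on some plane.

**Step 4: the whole space.** If $b=0$, we have (6). Otherwise $c=0$ and $K=P$. The inverse of $(1+b^\top\theta)I-\theta b^\top$ is $(I+\theta b^\top)/(1+b^\top\theta)$. Rotate so that $b=\beta e_1$, and put $z_1=\theta_1+1/\beta$ and $z_j=\beta\theta_j$ for $j\ge2$. In the parameter $z$,

$$K^{-1}=(I-e_1e_1^\top+zz^\top)/z_1^2.$$

The term $(I-e_1e_1^\top)/z_1^2$ contributes nothing to $e_{\mathbb R^p}$. Two applications of Euler's identity give

$$e_{\mathbb R^p}=D_jD_r(z_jz_r/z_1^2)=(p-1)(p-2)/z_1^2.\tag{13}$$

Hence $p=2$, and inverting the matrix gives (7).

Conversely, under (6), $K_V^{-1}$ is an affine function times the identity in orthonormal coordinates on $V$, so (9) holds. Under (7), $Q_\theta(v)=v_1^2+(\theta_1v_2-\theta_2v_1)^2$ is constant along $v$. This gives (9) for lines, and (13) gives it for the plane. ∎

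Monge metrics, including (7), also appear in the unrelated theory of third-order Hamiltonian operators (Ferapontov et al., 2014).

### Proof of Theorem 3

A quadratic log-density clearly satisfies (5). Conversely, under (5),

$$\operatorname{cov}(U_{jrs},U_u)=D_u\kappa_{jrs}-\kappa_{jrsu}=0.$$

The variable $U_{jrs}$ is a centred affine function of $g(x)$, so it is a linear combination of the $U_u$. It therefore vanishes, and $\log f$ is quadratic. Together with Theorem 2(i), this proves the first assertion.

We saw in Section 2 that (c) implies (b), and (b) trivially implies (a). Assume (a). Then $\log f$ is quadratic. Normalise so that $0\in\Theta$ and $K(0)=I$, and write

$$\log\{f(x;\theta)/f(x;0)\}=\theta^\top Y-\theta^\top J\theta/2.$$

Let $K_u$ denote the derivative of $K$ at $0$ in the direction $u$. The matrix $J$ is affine in the score $Y$. Since $E_\theta(J)=K(\theta)$, we have $\operatorname{cov}_0(J,u^\top Y)=K_u$. Hence

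$$J=I+K_Y.\tag{14}$$

We claim that $K_u=-(c^\top u)I$ for some vector $c$. This is trivial for $p=1$, so let $p\ge2$. By (3) and (8), $A_1=12D_jD_r(u^ju^r/\sigma)$. At a fixed $\theta$, expanding the derivatives gives

$$\sigma^3A_1/12=2(u^jD_j\sigma)^2+\sigma\times(\text{a polynomial in }u).$$

By (a), $A_1$ does not depend on $u$, so $\sigma$ divides $u^jD_j\sigma$. Now $\sigma=Q_\theta(u)$ and $u^jD_j\sigma=-Q'_\theta(u)$. Thus (10) holds at every $\theta$.

Put $c=\omega_0$ and $K_u=-(c^\top u)I+H_u$. Then $v^\top H_vv=0$ for all $v$. Define vectors $h(u,v)$ and $N(v)$ by

$$b^\top h(u,v)=u^\top H_bv\quad\text{for all }b,\qquad N(v)=h(v,v).$$

Then $v^\top N(v)=0$, and polarisation gives $H_uv+H_vu=-h(u,v)$.

The score $Y-J\theta$ has mean zero under $\theta$, so $E_\theta(Y)=K(\theta)\theta$. Taking expectations in (14) gives $K(\theta)=I+K_{K(\theta)\theta}$. The second derivative of $K$ at $0$ in the directions $u$ and $v$ is therefore $K_\zeta$, where

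$$\zeta=K_uv+K_vu=-(c^\top u)v-(c^\top v)u-h(u,v).$$

Fix $u$ and compute modulo the polynomial $|v|^2$. The last display gives

$$v^\top K_\zeta v\equiv-(c^\top v)\,u^\top N(v)-h(u,v)^\top N(v).$$

Differentiating (10) in the direction $u$ gives instead $v^\top K_\zeta v\equiv-(c^\top v)\,u^\top N(v)$. So $|v|^2$ divides $h(u,v)^\top N(v)$, which is one quarter of the derivative of $|N(v)|^2$ in the direction $u$.

By Euler's identity, $|N(v)|^2=|v|^2\varphi(v)$ for a quadratic form $\varphi$. Differentiating this shows that $|v|^2$ divides $\varphi$. Hence $|N(v)|^2=\lambda|v|^4$ for a constant $\lambda\ge0$.

Suppose that $\lambda>0$. Then $v\mapsto N(v)/\sqrt\lambda$ maps the unit sphere to itself, and its value is orthogonal to $v$. It is therefore homotopic to the identity and has degree one. But it is an even map, and even maps of a sphere have even degree. So $\lambda=0$ and $H_u=0$ for all $u$, which proves the claim. (This step is close in spirit to the Pick–Berwald characterisation of quadrics.)

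Now (14) reads $J=(1-c^\top Y)I$. Taking expectations gives $K=I/(1+c^\top\theta)$, so $1+c^\top\theta>0$ on $\Theta$. Since the density integrates to one,

$$E_0\exp\{(\theta+|\theta|^2c/2)^\top Y\}=\exp(|\theta|^2/2)$$

for small $\theta$. This determines the moment generating function of $Y$ near zero. In $\mathcal B_c$ we have $T=1-c^\top X(T)$, so $X(T)$ satisfies the same identity. Thus $Y$ and $X(T)$ have the same law at $\theta=0$. They also have the same likelihood ratios, and (c) follows.

It remains to prove exactness. By the strong Markov property, the sum of $n$ observations from $\mathcal B_c$ is distributed as $X(T)$ with the level $1$ replaced by $n$. Then $\hat\theta=X(T)/T$, and $\tilde\theta$ is its orthogonal projection on $V$. Under the null hypothesis,

$$S=T|\hat\theta-\tilde\theta|^2=|\Pi Z|^2,\qquad Z=W(T)/\sqrt T,$$

where $\Pi$ is the orthogonal projection on the $q$ directions normal to $V$. For $c=0$, $Z$ is standard normal.

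For $c\ne0$, rotate so that $c$ is a positive multiple of $e_1$. Then $T$ is the first time at which $W_1(t)+\nu t$ reaches a level $r$, for some $\nu,r>0$. Shuster (1968) proved that $Z_1^2=(r-\nu T)^2/T$ is $\chi^2_1$. The variables $Z_2,\dots,Z_p$ are independent standard normals, independent of $T$. Multiplying $Z$ by an independent symmetric sign therefore gives a standard normal vector, and it leaves $S$ unchanged. Hence $S\sim\chi^2_q$. ∎

## Appendix 2

### Proof of Theorem 4

We use a two-stage normal experiment whose second design is chosen from the first outcome. The randomised series below is borrowed from constructions of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

Extend $K$ from $\Theta$ to $\mathbb R^p$ so that it is smooth, constant outside a compact set, and satisfies $K\ge2\epsilon I$ for some $\epsilon>0$. Put $r=s+2$. Let $G_t$ denote convolution with $N_p(0,tI)$ and $\nabla^2$ the Laplacian, both acting entrywise. Define

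$$\Psi_t=\sum_{i=0}^{r-1}\frac{(-t\nabla^2/2)^iK}{i!}.$$

Then $(\partial_t+\nabla^2/2)\Psi_t=O(t^{r-1})$ uniformly in $\theta$. Integrating the derivative of $u\mapsto G_u\Psi_{t+u}$ over $[0,t]$ gives $\Psi_t-G_t\Psi_{2t}=O(t^r)$.

Put $t_m=2^{-m}$ and $R_m=\Psi_{t_m}-G_{t_m}\Psi_{2t_m}$. There is a constant $C$ such that $\|R_m\|\le Ct_m^r$. For any $m_0\geq1$, telescoping gives

$$K=G_{t_{m_0}}\Psi_{t_{m_0}}+\sum_{m>m_0}G_{t_m}R_m.\tag{15}$$

Set $\pi_m=t_m^{r-1}$ for $m\ge m_0$, and define

$$\lambda=\epsilon+\sum_{m\ge m_0}\frac{\pi_m}{t_m}+C\sum_{m>m_0}t_m^r,$$

$$\Phi_{m_0}=\frac{\Psi_{t_{m_0}}-\lambda I}{\pi_{m_0}},\qquad\Phi_m=\frac{R_m+Ct_m^rI}{\pi_m}\quad(m>m_0).$$

As $m_0\to\infty$, $\lambda\to\epsilon$ and $\Psi_{t_{m_0}}\to K$ uniformly. We can therefore fix $m_0$ so that $\sum\pi_m<1$ and every $\Phi_m$ is positive semidefinite. The $\Phi_m$ are uniformly bounded.

One observation is the complete record of the following experiment.

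1. Draw a nonsingular Wishart matrix $J_0$ with mean $\epsilon I$, and then $Y_0\sim N_p(\theta,J_0^{-1})$.
2. Independently, select the index $m\ge m_0$ with probability $\pi_m$. With the remaining probability, stop.
3. If $m$ was selected, draw $Y_1\sim N_p(\theta,t_mI)$, and then $Y_2\sim N_p(\Phi_m(Y_1)^{1/2}\theta,I)$.

The log-density is quadratic in $\theta$. Its negative Hessian is $J=J_0+t_m^{-1}I+\Phi_m(Y_1)$, or $J=J_0$ if the experiment stopped. By (15) and the definition of $\lambda$,

$$E_\theta(J)=\epsilon I+\sum_{m\ge m_0}\pi_m\big\{t_m^{-1}I+G_{t_m}\Phi_m(\theta)\big\}=K(\theta).$$

Since $\sum\pi_mt_m^{-s}<\infty$, the matrix $J$ has moments of order $s$. So does the score, which is a sum of conditionally centred normal vectors whose covariances are the summands of $J$. Finally, the contribution of the first step to the score and to $J$ has a joint density, and it is independent of the other contributions. The totals therefore have a joint density too. ∎
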